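# A Short Exchange Proof for Greedy Adaptive Sensor Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider adaptive sensor selection for a stochastic process, where the measurements and auxiliary data are conditionally independent given the process. A theorem of Park, Ratti, and Rus states that a greedy policy collects at least half as much mutual information as any policy satisfying their diminishing property and optimality conditions.**

**We give a short, self-contained proof for arbitrary horizons and sensor budgets. The proof turns the competing policy into the greedy one by exchanging one sensor at a time, and a single chain of inequalities bounds the loss in each exchange. An example shows that the conditions must be applied to selections other than those the two policies make.**

## I. INTRODUCTION

Let a process $x=(x_1,\dots,x_N)$ be observed through $M$ sensors. At time $k$, a policy $\mu$ receives auxiliary data $z_k$ and uses everything seen so far to choose a set $S_k^\mu$ of $s_k$ sensors. It then reads their measurements $y_{S_k^\mu}$. Its performance is the mutual information (MI)

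$$\mathcal J(\mu)=\mathcal I(x;\,y_{S^\mu_{1:N}},z_{1:N}).\tag{1}$$

Assume that all observations are conditionally independent given $x$. Theorem V.1 of Park, Ratti, and Rus [1] states that every greedy policy $\mu^g$ satisfies

$$\tfrac12\max_{\mu\in\mathcal U^D}\mathcal J(\mu)\le \mathcal J(\mu^g),\tag{2}$$

where $\mathcal U^D$ is the class of policies satisfying two conditions on their cost-to-go. The standard proofs of such bounds for adaptive policies require adaptive submodularity, which MI need not have.

Our proof rests on reading the two conditions as statements about total performance. By the first, deleting a sensor loses at most the immediate information it provides. By the second, inserting a sensor loses nothing. Replacing a competitor's sensor by a greedy one therefore costs at most what the greedy policy gains from that choice.

This paper makes three contributions. **(i)** We prove (2) with no auxiliary lemma, using only elementary properties of MI. **(ii)** The proof needs the two conditions only for deletions of a single sensor, and it gives an additive bound that implies (2). **(iii)** We show that the one construction in the proof, a selection that mixes sensors from both policies, cannot be omitted.

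Section II illustrates the argument, Section III gives the definitions, and Section IV discusses earlier work and the origin of the method. The proof is in Section V. Section VI contains the example for (iii), and Section VII concludes.

## II. MOTIVATING EXAMPLE

The following is a standard type of tight example for sequential greedy selection (cf. [2], [3]).

***Example* II.1:** Let $M=N=2$ and $s_1=s_2=1$, with constant auxiliary data. Let $x_1=x_2=(b_1,b_2)$ be a pair of independent fair bits. At time 1, sensor $j$ reports $b_j$. At time 2, both sensors report $b_1$.

The policy that always selects sensor 2 collects two bits. A greedy policy may begin with sensor 1, and then it collects only one. Substituting the greedy choice at time 1 thus costs the competitor one bit, which equals the immediate gain of that choice. □

We will show that, against a policy in $\mathcal U^D$, such a cost never exceeds the corresponding gain.

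## III. PROBLEM FORMULATION

The model and the two conditions are those of [1], in shorter notation.

### A. Notation and Definitions

- $y_k^{(j)}$ is the measurement of sensor $j$ at time $k$. For a set $S$ selected at time $k$, we write $y_S=(S,\{y_k^{(j)}\}_{j\in S})$.
- $s_k\in\{1,\dots,M\}$ is the budget at time $k$.
- $h_k=(y_{S_{1:k-1}},z_{1:k})$, with $|S_l|\le s_l$ for $l<k$, is an *information state* at time $k$.
- $z_{N+1}$ is a constant.

Variables take values in standard Borel spaces, all maps are measurable, and MI may be infinite. We use three textbook facts [4]: conditional MI is nonnegative, it vanishes under conditional independence, and it obeys the chain rule

$$\mathcal I(x;u,v\mid w)=\mathcal I(x;v\mid w)+\mathcal I(x;u\mid v,w).$$

In particular, if $u$ and $v$ are independent given $(x,w)$, then

$$\mathcal I(x;u\mid v,w)\le \mathcal I(x,v;u\mid w)=\mathcal I(x;u\mid w).\tag{3}$$

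***Definition* III.1 (Admissibility):** A policy $\mu=(\mu_1,\dots,\mu_N)$ is *admissible* if $\mu_k$ maps each information state at time $k$ to a set of exactly $s_k$ sensors. A random information state is *admissible* if some admissible policy generates it.

As in [1], a policy is also defined on states in which an earlier budget was not used in full.

### B. Problem Description

***Assumption* III.2:** Given $x$, all the variables $y_k^{(j)}$ and $z_k$ are mutually independent.

The existence of a joint density, also assumed in [1], will not be needed.

Fix an admissible policy $\mu$, a time $k$, and an admissible state $h_k$. For a set $S$ of at most $s_k$ sensors that is a function of $h_k$, define the *past* and the *future*

$$p(S)=(h_k,\,y_S,\,z_{k+1}),\qquad f(S)=(y_{S^\mu_{k+1:N}},\,z_{k+2:N}),$$

where $S^\mu_{k+1:N}$ are the sets that $\mu$ selects when started from the state $p(S)$. The *cost-to-go* from that state is $\mathcal I(x;f(S)\mid p(S))$.

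***Remark* III.3 (Subsets):** Following [1, Remark III.4 and footnote 4], a full selection $S$ is listed, in arbitrary order, as $s_k$ distinct sensors, each a function of $h_k$. A *subset* of $S$ is obtained from any such list by deleting a fixed nonempty set of positions.

***Definition* III.4 (The Class $\mathcal U^D$):** An admissible policy $\mu$ belongs to $\mathcal U^D$ if, for every $k<N$, every admissible $h_k$, every full selection $S$, and every subset $R$ of $S$,

$$\mathcal I(x;f(S)\mid p(S))\le \mathcal I(x;f(R)\mid p(R)),\tag{D}$$

$$\mathcal I(x;f(R)\mid p(S))\le \mathcal I(x;f(S)\mid p(S)).\tag{O}$$

These are the *diminishing property* and *optimality* conditions of [1, Definitions III.8 and III.9], with the time index shifted by one. Both are inequalities between averages, and neither is assumed for individual realizations. For $k=N$ the future is empty, so both hold trivially.

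### C. Greedy Adaptive Policies

***Definition* III.5 (Greedy Policy):** An admissible policy is *greedy* if, for each realization $h$ of $h_k$, it picks sensors $g_1,\dots,g_{s_k}$ in turn, with

$$g_i\in\underset{j\notin\{g_1,\dots,g_{i-1}\}}{\arg\max}\ \mathcal I\big(x;y_k^{(j)}\mid h_k=h,\ y_{\{g_1,\dots,g_{i-1}\}}\big).\tag{4}$$

This is Algorithm 1 of [1]. The measurements at time $k$ are averaged over in (4), so every $g_i$ is a function of $h_k$.

## IV. RELATED WORK

Fisher, Nemhauser, and Wolsey [2] obtained the factor $\frac12$ for greedy maximization of a monotone submodular function over a matroid. Williams, Fisher, and Willsky [3] obtained it for sequential measurement selection with MI, measured against non-adaptive selections.

Under adaptive monotonicity and adaptive submodularity [5], Golovin and Krause [6] proved the same factor against adaptive policies. Tang [7] did so for a locally greedy policy on a partition matroid. These two proofs concatenate the greedy and competing policies and compare marginal gains at each partial realization. The hypotheses of [1] do not supply that comparison, and our proof uses neither step.

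The exchange method is not ours. Intermediate solutions leading from an optimum to an algorithm's output appear in Buchbinder et al. [8] and, for $k$-submodular functions, in [9], [10]. Our argument is closest to those of Ohsaka and Yoshida [11] and Sakaue [12], who delete one element and then insert the greedy one. We apply their step to policies, for which an exchange can alter every later decision.

The theorem and its hypotheses are due to [1]. The text of [1] available to us contains no proof of the theorem, and we know of none elsewhere. We therefore cannot offer a line-by-line comparison with its authors' argument, which may also use exchanges.

## V. PERFORMANCE ANALYSIS OF GREEDY ADAPTIVE POLICIES

### A. Performance Analysis

***Theorem* V.1:** Suppose that Assumption III.2 holds. Let $\mu^g$ be a greedy policy, with information states $h_k$ and selections $G_k$. For every $\mu\in\mathcal U^D$,

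$$\mathcal J(\mu)\ \le\ \mathcal J(\mu^g)+\sum_{k=1}^N\mathcal I(x;y_{G_k}\mid h_k)\ \le\ 2\mathcal J(\mu^g).\tag{5}$$

In particular, (2) holds.

*Proof:* Let $J_k$ be the performance of the policy that follows $\mu^g$ through time $k$ and $\mu$ afterwards. Then $J_0=\mathcal J(\mu)$ and $J_N=\mathcal J(\mu^g)$.

Fix $k$, put $s=s_k$, and let $g_1,\dots,g_s$ be the greedy picks at $h_k$. List $\mu_k(h_k)$ as $a_1,\dots,a_s$, placing each sensor shared with $G_k$ in its greedy position and the others in increasing order. Each list

$$T_i=(g_1,\dots,g_i,a_{i+1},\dots,a_s),\qquad 0\le i\le s,$$

has distinct entries that are functions of $h_k$, so it is a full selection. Write $V_i=\mathcal I(x;p(T_i),f(T_i))$, so that $V_0=J_{k-1}$ and $V_s=J_k$.

Deleting position $i$ from $T_{i-1}$ or from $T_i$ leaves the same subset $R$. With $\delta_i=\mathcal I(x;y_k^{(a_i)}\mid p(R))$, the chain rule gives

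$$
\begin{aligned}
V_{i-1}&=\delta_i+\mathcal I(x;p(R))+\mathcal I\big(x;f(T_{i-1})\mid p(T_{i-1})\big)\\
&\le\delta_i+\mathcal I\big(x;p(R),f(R)\big)&&\text{by (D)}\\
&\le\delta_i+\mathcal I\big(x;p(T_i),f(R)\big)&&\text{as $p(T_i)$ determines $p(R)$}\\
&\le\delta_i+V_i&&\text{by (O).}
\end{aligned}\tag{6}
$$

The state $h_k$ is a function of $z_{1:k}$ and of measurements taken before time $k$. Hence, given $(x,h_k)$, the lists are fixed and $y_k^{(1)},\dots,y_k^{(M)},z_{k+1}$ are independent. We may therefore use (3) to drop $z_{k+1}$ and the measurements of $a_{i+1},\dots,a_s$ from the conditioning in $\delta_i$:

$$
\begin{aligned}
\delta_i&\le \mathcal I\big(x;y_k^{(a_i)}\mid h_k,y_{\{g_1,\dots,g_{i-1}\}}\big)\\
&\le \mathcal I\big(x;y_k^{(g_i)}\mid h_k,y_{\{g_1,\dots,g_{i-1}\}}\big).
\end{aligned}\tag{7}
$$

The second line is (4) averaged over $h_k$, which applies because $a_i\notin\{g_1,\dots,g_{i-1}\}$.

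Applying (6) and (7) for $i=1,\dots,s$ and using the chain rule yields

$$J_{k-1}\le J_k+\mathcal I(x;y_{G_k}\mid h_k).$$

Iterating over $k$ proves the first inequality in (5). The second follows from

$$\mathcal J(\mu^g)=\mathcal I(x;z_1)+\sum_{k=1}^N\mathcal I(x;y_{G_k},z_{k+1}\mid h_k).\qquad\blacksquare$$

***Remark* V.2:** The proof invokes (D) and (O) only for single deletions. It never subtracts one MI from another, so it also covers infinite values.

### B. Connection to Submodularity

Inequality (3) is the ordinary submodularity of MI under conditional independence. The proof uses it only within one time step, and (D) and (O) account for all later steps. When the competitor ignores the measured values, (3) accounts for those steps as well. This recovers the bound that [1] obtains through its Proposition V.2.

***Corollary* V.3:** Under Assumption III.2, $\mathcal J(\mu)\le2\mathcal J(\mu^g)$ for every admissible $\mu$ whose choice at time $k$ depends only on $S_{1:k-1}$ and $z_{1:k}$.

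*Proof:* Substituting the earlier selections recursively gives a policy with the same performance whose choice depends on $z_{1:k}$ alone. For this policy $f(S)=f(R)$, so (O) is an equality. Given $(x,p(R))$, this common future is independent of $y_{S\setminus R}$, so (3) gives (D). Theorem V.1 now applies. ∎

This argument also places the constant policy of Example II.1 in $\mathcal U^D$. Hence the factor $\frac12$ in (2) cannot be improved.

## VI. NECESSITY OF MIXED SELECTIONS

One might try to shorten the proof by exchanging a whole selection at once, or by using the conditions only at selections that $\mu$ and $\mu^g$ make. The following example, which the proof does not depend on, rules out both shortcuts.

**Model:** Take $N=2$, $M=17$, $s_1=2$, $s_2=1$, and constant auxiliary data. Let $x_1=x_2$ consist of the following independent uniform variables:

- 32-bit strings $u_1,u_2,u_3,u_4$;
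- 4-bit strings $\eta,\eta'$;
- an index $\theta\in\{1,\dots,16\}$;
- a 96-bit string $w$.

At time 1, sensors $5,\dots,17$ are blank and the others report

$$y_1^{(1)}=(u_1,u_3,\eta),\quad y_1^{(2)}=(u_2,\eta'),\quad y_1^{(3)}=(u_1,u_2,\theta),\quad y_1^{(4)}=(u_3,u_4,\theta).$$

At time 2, sensor $j\le16$ reports $w$ if $\theta=j$ and is blank otherwise. Sensor 17 reports $(u_1,u_2,u_3)$. All measurements are functions of $x$, so Assumption III.2 holds.

**Policies:** With ties resolved toward the smallest index, the greedy policy selects sensors 1 and 2 and gains $68+36=104$ bits. At time 2, sensor 17 adds nothing, and every other sensor adds less than $1+96/16=7$ bits. Thus $\mathcal J(\mu^g)<111$.

Let $\mu$ select $\{3,4\}$ at time 1. At time 2, it selects sensor $\theta$ if its state includes sensor 3 or 4, and sensor 17 otherwise. Then

$$\mathcal J(\mu)=132+96=228>2\mathcal J(\mu^g).$$

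**Conditions:** If $S$ avoids $\{3,4\}$, then $f(S)=f(R)$, and both conditions hold as in Corollary V.3.

If $S$ meets $\{3,4\}$, the cost-to-go is 96 bits. No sensor at time 2 gives more, so (O) holds. The right side of (D) is also 96, unless $R=\{1\}$ or $R=\{2\}$, where it is 32 or 64 respectively.

Thus (O) always holds, and (D) fails only for a single deletion from a *mixed* pair, one with a sensor from $\{1,2\}$ and a sensor from $\{3,4\}$. Since the bound fails here, it cannot be deduced without applying (D) to mixed selections, as (6) does.

***Remark* VI.1 (Order of Listing):** The arbitrary order in Remark III.3 must be understood as allowing any listing. The bound can fail if the conditions are required for only one arbitrarily prescribed listing per policy.

To see this, let $z_1,z_2$ in the example be uniform on $[0,1]$, independent of each other and of $x$. After a mixed pair, let $\mu$ select sensor $\theta$ if $z_2\le\frac23$ and a blank sensor otherwise, so that its cost-to-go is 64. For each policy, split every event $\{S_1=S\}$ into two equally likely parts using $z_1$, and list $S$ in opposite orders on the two parts.

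For a mixed pair, deleting one given position makes the right side of (D) at least $(96+32)/2=64$ on average. It makes the left side of (O) at most $(96+32)/2=64$, because the pair reveals at least two of $u_1,u_2,u_3$. Deleting both positions gives 96 and at most 32, respectively. Other pairs behave as before. Both conditions therefore hold for these listings, while $\mathcal J(\mu)$ and $\mathcal J(\mu^g)$ are unchanged.

## VII. CONCLUSIONS

Under conditional independence, the bound of Park, Ratti, and Rus follows from one exchange inequality, applied once for each greedy pick. The diminishing property bounds the loss from a deletion, the optimality condition ensures that the insertion loses nothing, and the greedy rule pays for the loss. The constant $\frac12$ is tight, and the conditions at mixed selections are needed to obtain it.
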